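\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{remm}{Remark}
\newenvironment{remark}{\begin{remm}\rm}{\hfill$\lrcorner$\end{remm}}
\newenvironment{prf}{\noindent\emph{Proof.} }{\hfill$\square$\par}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\Dopt}{\Delta_{\rm opt}}
\newcommand{\Dsyn}{\Delta_{\rm syn}}
\newcommand{\Dtt}{\Delta_{\rm tt}}
\newcommand{\Dm}{\Delta_{\rm mati}}
\newcommand{\pstep}[1]{\par\smallskip\noindent\underline{#1:}}

\begin{document}
\begin{frontmatter}
\title{Model-free event-triggered transmission for linear control: approaching the best model-based dwell time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an exponentially stable linear loop whose outputs reach the unmodified controller through sample-and-hold channels. Forni, Galeani, Ne\v{s}i\'c and Zaccarian showed that sensors knowing the model can preserve stability with a sufficiently small dwell time. We give policies that use neither the model nor the state. In the absence of noise they guarantee, on every such loop, global exponential stability and a dwell time independent of the initial state. If the sensors share their measurements, the dwell time reaches, after a finite transient, any value below the supremum attainable by sending current samples with full knowledge of model and state, under a decay requirement set by the user. If each sensor reads only its own output, the same holds for the supremum over time-triggered schedules, provided that the sensors share a clock and occasionally send a stored sample.
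\end{abstract}
\end{frontmatter}

\section{Introduction}

Event-triggered control reduces the load on a digital channel by letting the sensors decide when a measurement is worth sending \cite{Tabuada}. In the emulation approach the controller has been designed for continuous feedback and cannot be changed. A transmission policy must then preserve stability and keep the transmissions of each sensor separated by a dwell time, which should be as large as possible.

Forni, Galeani, Ne\v{s}i\'c and Zaccarian \cite{Forni} introduced \emph{transmission-lazy sensors} for this purpose. Their Theorems 1 and 2 give a synchronous and an asynchronous policy for any exponentially stable linear loop. For a sufficiently small dwell time these policies ensure global asymptotic stability, which is exponential if the input matrix has full column rank. They are computed from the model, and they use the state or, in \cite[Theorem 3]{Forni}, a central observer fed by all the outputs.

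Here we remove the model, the state, the observer and the rank condition, and we replace ``sufficiently small'' by the exact limit of what a model-based design can do. Apart from the number of sensors, our policies depend only on a decay requirement, which can be chosen once for all stable loops. For noise-free loops, each of the following policies gives global exponential stability and a dwell time uniform in the initial state.

\noindent\textbullet~\emph{Shared outputs} (Theorem~\ref{th:shared}). After a finite time, the dwell time is at least any prescribed value below the supremum over \emph{all} policies that send current samples and meet the decay requirement, including those that know the model and the state. This holds for both synchronous and asynchronous transmission.

\noindent\textbullet~\emph{Local outputs} (Theorem~\ref{th:local}). Each sensor reads its own scalar output and receives no messages. The same conclusion holds with the supremum over all time-triggered schedules. The sensors need a common clock and occasionally send a stored sample.

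\noindent\textbullet~\emph{A threshold rule} (Theorem~\ref{th:simple}). After a start-up phase with a common clock and stored samples, a single local inequality approaches the exact maximum allowable transmission interval (MATI).

The first two policies search through a countable library. They establish what is achievable, and their transients can be very large. The third is elementary to implement.

Since \cite{Forni}, local policies with a guaranteed dwell time have been obtained in \cite{Tallapragada,Dolk}, and less conservative designs in \cite{Borgers,Gleizer}. All of them use a model. Data-driven designs \cite{DePersis,Chen} replace the model by sufficiently rich off-line data, and event-triggered funnel control \cite{Schaa} treats unknown plants of a given structure with a particular controller. The closest work is by Ilchmann, Ke and Logemann \cite{IKL}, who already dispense with the model. They adapt one common sampling period so that, for each initial state, the adaptation terminates and the state converges. What we add is the comparison with the best model-based dwell time, bounds uniform in the initial state, and sensors that adapt separately. We know of no earlier model-free policy with these guarantees.

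Sections~\ref{s:not} and \ref{s:model} fix the notation and the problem. Sections~\ref{s:shared}--\ref{s:simple} present the three policies. Section~\ref{s:rob} deals with noise and Section~\ref{s:ex} with examples.

\section{Notation and preliminaries}\label{s:not}

We write $|\cdot|$ for the Euclidean and induced norms, $B_l$ for the $l$th column of $B$, and $C_i$ for the $i$th row of $C$. Signals are right-continuous, with left limits $\xi(t^-)$. The distance $|\xi|_{\mathcal V}$ from a subspace $\mathcal V$ is a seminorm, and
\begin{equation}\label{inv}
\Phi\mathcal V\subseteq\mathcal V\ \Longrightarrow\ |\Phi\xi|_{\mathcal V}\le|\Phi|\,|\xi|_{\mathcal V}.
\end{equation}
In finite dimension, a seminorm that vanishes on the kernel of another is bounded by a multiple of it.

The letters $c,c_0,c_1,\dots$ denote positive constants, and $c$ may change from line to line. Constants may depend on the loop and on quantities fixed at the start of a proof. They never depend on the initial state, on time, or on the epoch index $j$ used below.

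\section{The transmission-lazy closed loop}\label{s:model}

\subsection{The error dynamics}

As in \cite{Forni}, the cascade of controller and plant is
\begin{equation}\label{plant}
\dot x=Ax+B\nu,\qquad y=Cx,
\end{equation}
with $x\in\real^n$ and $\nu,y\in\real^q$. The value $\nu_i$ is known to sensor $i$ and is held between its transmissions. With $e:=\nu-y$ and $\xi:=(x,e)$, the flow is
\[
\dot\xi=F\xi,\qquad F:=\begin{bmatrix}A+BC&B\\-C(A+BC)&-CB\end{bmatrix}.
\]
Unless stated otherwise, a transmission of sensor $i$ carries the \emph{current sample} $y_i(t)$, so it sets $e_i$ to zero. The \emph{age} $\tau_i(t)$ is the time since the last transmission of sensor $i$ before $t$, or since time $0$ if there is none. We denote by $\mathbf 1_i$ the unit vector of the coordinate $e_i$.

The user states how fast the loop must decay, when the dwell time is $\Delta$, through
\[
\mu(\Delta):=\lambda+\gamma\Delta,\qquad \lambda,\gamma\ge0,\quad\lambda+\gamma>0 .
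\]

\begin{assumption}\label{as}
$A+BC+\lambda I$ is Hurwitz.
\end{assumption}

Assumption~\ref{as} is in force throughout. For $\lambda=0$ it is the standing assumption of \cite{Forni}, and one choice of $\gamma>0$ serves all stable loops. The choice $\gamma=0$ instead prescribes the decay rate $\lambda$.

\subsection{Reference dwell times}

A \emph{schedule} $\sigma=(\sigma_1,\dots,\sigma_q)$ consists of locally finite sets $\sigma_i\subset(0,\infty)$ of transmission times. It is \emph{synchronous} if these sets coincide. It has \emph{dwell time} $\Delta$ if distinct points of each $\sigma_i$ are at least $\Delta$ apart. Its transition matrix $\Phi_\sigma(t,r)$ includes the jumps in $(r,t]$. Jumps are orthogonal projections, so $|\Phi_\sigma(t,r)|\le\ex^{|F|(t-r)}$.

Consider three properties of a number $\Delta>0$.

\noindent\textbf{(opt)} For each $\xi_0$ there is a schedule $\sigma$ with dwell time $\Delta$ such that $\ex^{\mu(\Delta)t}\Phi_\sigma(t,0)\xi_0\to0$.

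\noindent\textbf{(tt)} The same holds with one schedule for all $\xi_0$.

\noindent\textbf{(mati)} There are $K,\beta>0$ such that every schedule whose ages never exceed $\Delta$ satisfies
\begin{equation}\label{decay}
|\Phi_\sigma(t,r)|\le K\ex^{-(\mu(\Delta)+\beta)(t-r)},\quad t\ge r\ge0.
\end{equation}

Each property passes to smaller $\Delta$. Let $\Dopt$, $\Dtt$ and $\Dm$ be the corresponding suprema, possibly infinite. Define $\Dsyn$ like $\Dopt$, using synchronous schedules only. Synchronous periodic sampling shows that both $\Dtt$ and $\Dsyn$ lie in $[\Dm,\Dopt]$.

Any policy that sends current samples, keeps a dwell time $\Delta$ at all times and decays at a rate larger than $\mu(\Delta)$ has $\Delta\le\Dopt$, whatever information it uses.

\begin{lemma}\label{l:pos}
$\Dm>0$.
\end{lemma}
\begin{prf}
We use a timer-weighted Lyapunov function, as in \cite{Carnevale,Forni}. Take $a>\lambda$ such that $H:=A+BC+aI$ is Hurwitz, and $X>0$ with $H^TX+XH=-I$. If all ages are at most $h$, then $W:=x^TXx+\sum_i(2-\tau_i/h)e_i^2$ is equivalent to $|\xi|^2$ and does not increase at jumps. On flows,
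\[
\dot W+2aW\le-|x|^2+c|x||e|+(c-1/h)|e|^2,
\]
with $c$ independent of $h$. For small $h$ the right-hand side is nonpositive and $\mu(h)<a$.
\end{prf}

\begin{defi}\label{def}
A policy \emph{achieves} $\bar\Delta\in(0,\infty]$ on a loop if, for all $\Delta\in(0,\bar\Delta)$ and $\alpha\in(0,\mu(\Delta))$, there are $M,\delta,T>0$ such that, for every $\xi(0)$, the solution exists on $[0,\infty)$ and

\noindent{\rm(P1)} $|\xi(t)|\le M\ex^{-\alpha t}|\xi(0)|$ for all $t\ge0$;

\noindent{\rm(P2)} every transmission has age at least $\delta$;

\noindent{\rm(P3)} every transmission after $T$ has age at least $\Delta$.
\end{defi}

The sensors' clocks and memories are initialized at $t=0$, and global exponential stability always refers to (P1). By (P2) at most $qt/\delta$ jumps occur up to time $t$, so the decay is also exponential in the hybrid time of \cite{Forni}.

\subsection{What a group of sensors can see}

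Write $l\to i$ if $C_iA^kB_l\ne0$ for some $k\ge0$. A nonempty set $U$ of sensors is \emph{closed} if $l\to i$ and $i\in U$ imply $l\in U$. Let $U_i$ be the closed set formed by $i$ and the sensors with a path to $i$. For closed $U$, define
\begin{align*}
\mathcal N_U&:=\{x: C_iA^kx=0\ \ \forall i\in U,\ k\ge0\},\\
\mathcal V_U&:=\{(x,e):x\in\mathcal N_U,\ e_i=0\ \ \forall i\in U\},
\end{align*}
and $|\xi|_U:=|\xi|_{\mathcal V_U}$. For $i\in U$ we have $|e_i|\le|\xi|_U$ and $|y_i|\le|C||\xi|_U$, while $\mathbf 1_l\in\mathcal V_U$ for $l\notin U$. When $U$ contains all sensors we write $\mathcal V_o$ and $|\xi|_o$. These objects appear in the proofs only.

\begin{lemma}\label{l:see}
For closed $U$, the space $\mathcal V_U$ is invariant under $F$ and under every $\Phi_\sigma(t,r)$. Let $b_U(\xi)$ be the maximum of $|e_i(t)|$ over $i\in U$ and $t\in[0,1]$ along $\ex^{Ft}\xi$. Then, for some $c_0\ge1$,
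\begin{equation}\label{obs}
c_0^{-1}|\xi|_U\le b_U(\xi)\le c_0|\xi|_U .
\end{equation}
\end{lemma}
\begin{prf}
$\mathcal N_U$ is $A$-invariant and contains $B_l$ for $l\notin U$. Hence it is $(A+BC)$-invariant. For $\xi\in\mathcal V_U$ we get $\dot x\in\mathcal N_U$ and $\dot e_i=-C_i\dot x=0$ for $i\in U$. Invariance under jumps is immediate.

For \eqref{obs} it suffices to show that the seminorm $b_U$ has kernel $\mathcal V_U$. It vanishes there by invariance. Conversely, let $b_U(\xi)=0$. Since $\dot e_i(t)=-C_i\ex^{At}\dot x(0)$, we have $\dot x(0)=(A+BC)x+Be\in\mathcal N_U$. Also $Be\in\mathcal N_U$, because $e_i=0$ for $i\in U$. The invertible matrix $A+BC$ maps $\mathcal N_U$ onto itself, so $x\in\mathcal N_U$.
\end{prf}

\begin{lemma}\label{l:hidden}
If $\Delta<\Dopt$ and $\alpha<\mu(\Delta)$, then a bound $|\xi(t)|_o\le c\,\ex^{-\alpha t}|\xi(0)|$ implies {\rm(P1)}, whatever values are transmitted.
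\end{lemma}
\begin{prf}
On $\mathcal V_o$ we have $e=0$, so every schedule gives the solution $\ex^{Ft}\xi_0$. By (opt), the restriction of $\ex^{Ft}$ to $\mathcal V_o$ has norm at most $c\,\ex^{-\mu(\Delta)t}$. Let $\Pi$ be the orthogonal projection onto $\mathcal V_o$. Then $\Pi\xi$ depends on $x$ only, so it does not jump, and
\[
\tfrac{d}{dt}\Pi\xi=F\Pi\xi+\Pi F(\xi-\Pi\xi),\qquad|\xi-\Pi\xi|=|\xi|_o .
\]
Variation of constants gives (P1).
\end{prf}

Given a solution and a schedule $\sigma$, call $(l,r)$ a \emph{deviation} if sensor $l$ transmits at $r\notin\sigma_l$ or is silent at $r\in\sigma_l$.

\begin{lemma}\label{l:dev}
Let $|\Phi_\sigma(t,r)|\le K\ex^{-a(t-r)}$ for $t\ge r\ge0$. Let $\xi$ be a solution with finitely many transmissions in $(0,s]$, all of current samples. Then, for closed $U$,
\[
|\xi(s)|_U\le K\ex^{-as}|\xi(0)|_U+K\sum\ex^{-a(s-r)}|e_l(r^-)|,
\]
where the sum is over the deviations with $l\in U$ and $0<r\le s$. The same holds for $|\cdot|$ if all $l$ are included.
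\end{lemma}
\begin{prf}
At time $r$, the actual state differs from the one that $\sigma$ would produce from $\xi(r^-)$ by a term $\pm e_l(r^-)\mathbf 1_l$ for each deviation $(l,r)$. Thus
\[
\xi(s)=\Phi_\sigma(s,0)\xi(0)+\sum\pm e_l(r^-)\Phi_\sigma(s,r)\mathbf 1_l .
\]
Apply \eqref{inv}, noting that $|\mathbf 1_l|_U=0$ for $l\notin U$.
\end{prf}

\section{Shared outputs: the optimal dwell time}\label{s:shared}

In this section one sensing node reads all of $y$, as does the observer of \cite[Theorem 3]{Forni}. It therefore knows $e$.

\subsection{Words and plans}

A \emph{word} with label $\Delta$ consists of a rational duration $P>1+\Delta$ and a finite schedule with dwell time $\Delta$ whose points are rationals in $(1+\Delta,P)$. Every word is silent during its first time unit, so the node can observe that unit before choosing the word.

A \emph{plan} is a rule for this choice. It consists of a rational label $\Delta>0$, rational times $r_1,\dots,r_N\in[0,1]$, and finitely many pairs $(v_a,\omega_a)$, where $v_a\in\mathbb Q^{qN}$ and $\omega_a$ is a word with label $\Delta$. From the observations $z:=(e(r_1),\dots,e(r_N))$, the plan selects $\omega_a$ for the first $a$ that minimizes $\big|z-|z|v_a\big|$. There are countably many plans.

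\subsection{The transmission policy}

\noindent\textbf{(S1)} Fix a list containing all plans, in which the $k$th entry has label at least $1/k$ and durations at most $3k$. (To obtain one, insert copies of a plan with label $1$ and one word of duration $3$ wherever needed.) Time is divided into \emph{epochs} $[T_j,T_{j+1}]$, $j\ge1$, with $T_1=0$. In epoch $j$, reorder the first $j$ entries so that their labels satisfy $\Delta_1\ge\dots\ge\Delta_j$, and set
\begin{equation}\label{rung}
w_k(s):=\exp\big(kj^2-\mu(\Delta_k)s\big).
\end{equation}

\noindent\textbf{(S2)} Epoch $j$ consists of $j^4$ consecutive words. For a word starting at $T_j+s$, let $b(s)$ be the largest value of $\max_i|e_i|$ during its first time unit. The \emph{level} $\ell$ is the least $k\in\{1,\dots,j\}$ with $b(s)\le b(0)w_k(s)$, or $j$ if there is none. Plan $\ell$ selects the word, with times counted from $T_j+s$.

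\begin{theorem}\label{th:shared}
The policy {\rm(S1), (S2)} achieves $\Dopt$ on every loop \eqref{plant} satisfying Assumption~\ref{as}. If only synchronous words are admitted, it achieves $\Dsyn$.
\end{theorem}

Each epoch begins with the laziest plan and uses a busier one only when the error is above the corresponding envelope. A plan that works acts as a barrier which the error cannot cross. Restarting the search costs a subexponential factor, so the decay exponent is unaffected.

The proof also shows that, if the policy is started at a large enough epoch $j_0$, the dwell time $\Delta$ holds from $t=0$. Thus one loop-dependent integer replaces the sufficiently small dwell time of \cite[Theorems 1 and 2]{Forni} by any value below $\Dsyn$ or $\Dopt$, respectively.

\begin{remark}
\emph{(Comparison with earlier work.)} Searching through a countable family of controllers is due to M{\aa}rtensson \cite{Martensson}, and switching when a decay test fails appears in \cite{Fu}. Properties (opt) and (tt) correspond to pointwise and consistent stabilizability of switched systems, and their reduction to finitely many words or to a periodic schedule follows standard arguments \cite{Sun}. The step that yields optimality is to order the candidates by dwell time and to restart the search with ever wider envelopes.
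\end{remark}

\subsection{Proof of Theorem \ref{th:shared}}

We construct a plan that contracts $|\xi|_o$, show that in late epochs the level never exceeds its position, and combine the epochs. The synchronous case is identical. Fix $\Delta<\Dopt$ and $\alpha<\mu(\Delta)$. By increasing $\Delta$ we may assume it is rational. Put $\bar\mu:=\mu(\Delta)$.

\pstep{A contracting plan} we claim that some plan with label $\Delta$ selects, for every $\xi$, a word whose duration $P$ and transition matrix $\Phi$ satisfy
\begin{equation}\label{contr}
|\Phi\xi|_o\le\ex^{-\bar\mu P}|\xi|_o .
\end{equation}
By Lemma~\ref{l:see}, continuity and finite dimension, there are rational $r_1,\dots,r_N$ for which the linear map $\xi\mapsto z$ has kernel $\mathcal V_o$. For a fixed word, both sides of \eqref{contr} are then seminorms in $z$. They vanish for $z=0$, so it suffices to consider $z$ in the unit sphere $S$ of the range of this map.

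Take $\Delta'\in(\Delta,\Dopt)$ and $\xi$ with $z\in S$. Stay silent until $1+\Delta$, and then follow a schedule given by (opt) for $\Delta'$ and the state $\ex^{F(1+\Delta)}\xi$. Stop at a large rational $P$ that is not a transmission time. Then \eqref{contr} holds strictly. Move the finitely many transmission times to nearby rationals, preserving their order and coincidences. By continuity, and since $\Delta'>\Delta$, we obtain a word with label $\Delta$ for which \eqref{contr} is still strict. This word works on a neighbourhood of $z$.

Since $S$ is compact, there is $\varepsilon>0$ such that on every closed ball of radius $3\varepsilon$ in $S$ a single word works. Take a finite $\varepsilon$-net $\{z_a\}$ of $S$, a word $\omega_a$ for the ball centred at $z_a$, and a rational $v_a$ with $|v_a-z_a|\le\varepsilon$. For $z\in S$ the nearest $v_a$ is within $2\varepsilon$ of $z$, so $|z-z_a|\le3\varepsilon$. This proves the claim.

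\pstep{One epoch} let $G:=c_0\ex^{3j(|F|+\bar\mu)}$. Choose $j_0$ so that, for $j\ge j_0$, the contracting plan is among the first $j$ entries and $c_0G\le\ex^{j^2}$. Fix $j\ge j_0$, let $k$ be the position of that plan after reordering, and put
\begin{equation}\label{w}
w(s):=\exp\big((k-1)j^2-\bar\mu s\big).
\end{equation}
Then $w_\ell\le w$ for $\ell<k$, and $w_k=\ex^{j^2}w$. We show by induction that at the endpoints of all words of the epoch
\begin{equation}\label{ind}
|\xi(T_j+s)|_o\le G\,b(0)w(s).
\end{equation}
For $s=0$ this follows from \eqref{obs}. If it holds at the start of a word, then $b(s)\le c_0Gb(0)w(s)\le b(0)w_k(s)$, so $\ell\le k$. If $\ell=k$, then \eqref{contr} gives \eqref{ind} at the end of the word. If $\ell<k$, then $b(s)\le b(0)w(s)$, and since $P\le3j$,
\[
|\xi(T_j+s+P)|_o\le c_0\ex^{|F|P}b(0)w(s)\le Gb(0)w(s+P).
\]
This completes the induction. Inside a word, \eqref{ind} holds with $G^2$ in place of $G$. As $b(0)\le c_0|\xi(T_j)|_o$ and $k\le j$, for $t\in[T_j,T_{j+1}]$ we obtain
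\begin{equation}\label{epoch}
|\xi(t)|_o\le\exp\big(2j^3-\bar\mu(t-T_j)\big)|\xi(T_j)|_o .
\end{equation}

\pstep{Exponential stability} along every solution, $(j-1)^5/5\le T_j\le3j^6$. In particular, $|\xi|$ grows by at most a constant factor before $T_{j_0}$. For $t$ in epoch $j\ge j_0$, iterating \eqref{epoch} gives
\[
|\xi(t)|_o\le c\exp(2j^4-\bar\mu t)|\xi(0)| .
\]
Since $t\ge(j-1)^5/5$, the quantity $2j^4-(\bar\mu-\alpha)t$ is bounded above. Lemma~\ref{l:hidden} yields (P1).

\pstep{Dwell time} a transmission at level $\ell$ has age at least $\Delta_\ell$. This is at least $\Delta_k=\Delta$ for $j\ge j_0$, and at least $1/j_0$ for $j<j_0$. So (P2) and (P3) hold with $\delta=\min\{\Delta,1/j_0\}$ and $T=3j_0^6$. \hfill$\square$

\section{Local outputs: asynchronous transmission}\label{s:local}

Now sensor $i$ knows only $y_i$, $\nu_i$, its index, $q$ and the time. Two difficulties arise. A sensor may misjudge the size of the state, because the signals that drive its output can cancel. Moreover, the sensors must follow the same schedule without being able to agree on it.

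\subsection{The handshake}

The first difficulty is resolved by letting the sensors transmit one at a time. A \emph{handshake} with spacing $\theta\ge1$, described here from time $0$, lasts $q^2\theta$. At time $k\theta$, $k=1,\dots,q^2$, the sensor $i\equiv k\pmod q$ sends the maximum or the minimum of $y_i$ over $[0,k\theta]$, whichever is farther from $\nu_i$. There are no other transmissions. Sensor $i$ records the largest absolute value $m_i$ of the jumps of $\nu_i$.

\begin{lemma}\label{l:hand}
There is $c_1$, independent of $\theta\ge1$, such that for all $i$, all closed $U$, all $l\in U$ and all $t\le q^2\theta$,
\begin{gather}
|\xi(0)|_{U_i}\le c_1m_i,\label{low}\\
\max\{m_l,|\xi(t)|_U\}\le\ex^{c_1\theta}|\xi(0)|_U.\label{up}
\end{gather}
\end{lemma}
\begin{prf}
Let $R(t):=\sup_{r\le t}|\xi(r)|_U$. Each flow interval multiplies $R$ by at most $\ex^{|F|\theta}$. Transmissions outside $U$ do not change it. A transmission of $l\in U$ replaces $e_l$ by $y_l(r)-y_l(t)$ for some $r\le t$, so it multiplies $R$ by at most $1+2|C|$. Finally, $m_l\le2R(q^2\theta)$. This proves \eqref{up}.

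Next let $l\to l'$ with $l\ne l'$, and let $\nu_l$ jump by $d$ at time $t$. No other jump occurs in $(t-1,t+1)$. Hence the oscillation (maximum minus minimum) of $y_{l'}$ on $[t-1,t+1]$ is a seminorm in $(\xi(t^-),d)$ that does not depend on $\theta$ or $t$. At time $t$ the derivative of order $k+1$ of $y_{l'}$ jumps by $C_{l'}A^kB_ld$, so zero oscillation forces $d=0$. Therefore the oscillation is at least $|d|/c$. The next slot of $l'$ lies in $[t+\theta,t+(q-1)\theta]$. If it belongs to the handshake, then $\nu_{l'}$ jumps there by at least half of this oscillation.

By \eqref{obs}, some $l\in U_i$ has a first jump of size at least $|\xi(0)|_{U_i}/c_0$, no later than $q\theta$. Apply the previous paragraph along a simple path from $l$ to $i$. It has at most $q-1$ edges, and $q+(q-1)^2\le q^2$, so all the slots used belong to the handshake. This gives \eqref{low}.
\end{prf}

In particular, if $m_i=0$, then $\xi$ remains in $\mathcal V_{U_i}$, and $e_i$ remains zero, as long as current samples are sent after the handshake.

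\subsection{The transmission policy}

A \emph{pattern} with rational label $\Delta>0$ is the schedule obtained by repeating one word with that label forever. It has dwell time $\Delta$.

\noindent\textbf{(A1)} Fix a list, the same for all sensors, that contains all patterns and whose $k$th entry has a label in $[1/k,k]$. Epoch $j$ consists of a handshake with spacing $j$, which gives new values $m_i$, followed by a \emph{run} of length $j^4$. Reorder the first $j$ entries as $\sigma^1,\dots,\sigma^j$, with labels $\Delta_1\ge\dots\ge\Delta_j$. Set $\Delta_0:=\Delta_1$ and define $w_0,\dots,w_j$ by \eqref{rung}.

\noindent\textbf{(A2)} Count the time $s$ from the start of the run. The level $\ell_i(s)$ is the least $k\in\{1,\dots,j\}$ such that
\[
|e_i(r)|\le m_iw_k(r)\quad\text{for all }r\in[0,s),
\]
or $j$ if there is none. With $\ell=\ell_i(s)$, sensor $i$ sends its current sample at $s\in(0,j^4]$ if and only if
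\begin{equation}\label{rule}
s\in\sigma^\ell_i,\quad\tau_i\ge\Delta_\ell,\quad|e_i(s^-)|>m_iw_{\ell-1}(s).
\end{equation}

Each run has finitely many candidate transmission times, so solutions exist for all times.

\begin{theorem}\label{th:local}
The policy {\rm(A1), (A2)} achieves $\Dtt$ on every loop \eqref{plant} satisfying Assumption~\ref{as}.
\end{theorem}

The sensors need not reach the same level. A sensor that stays below the level of a good pattern has so small an error that its transmission times hardly matter. This resolves the second difficulty. Only $O(t^{1/5})$ stored samples are sent up to time $t$.

\begin{remark}
\emph{(Comparison with earlier work.)} Signalling through the plant is a classical idea in decentralized control \cite{Kobayashi}. Lemma~\ref{l:hand} uses it without a model, to pass on an order of magnitude. A dwell time taken from a MATI estimate, as in \cite{Dolk}, is at most $\Dm$ for the same decay requirement. Section~\ref{s:ex} shows that $\Dtt/\Dm$ can be arbitrarily large.
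\end{remark}

\subsection{Proof of Theorem \ref{th:local}}

We compare the actual transmissions with one good pattern. Fix a rational $\Delta<\Dtt$ and $\alpha<\bar\mu:=\mu(\Delta)$.

\pstep{A contracting pattern} apply (tt) with some $\Delta'\in(\Delta,\Dtt)$. Prepend a silence of length $1+\Delta$, truncate, and round the times as in the previous proof. This gives a word with label $\Delta$ and $|\Phi|<\ex^{-\bar\mu P}$. Its pattern $\sigma$ satisfies \eqref{decay} for some $K,\beta>0$. Let $j$ be so large that $\sigma=\sigma^k$ and $\Delta=\Delta_k$ for some $k\le j$, and define $w$ by \eqref{w}. Let $\zeta$ be the state at the beginning of epoch $j$, and write $\xi(s)$ for the state at time $s$ of the run.

Levels start at $1$ and are nondecreasing and left-continuous. So there is a largest $s^*\in[0,j^4]$ at which all levels are at most $k$.

\pstep{Deviations from $\sigma$} let $(l,r)$ be a deviation with $0<r\le s^*$. If $\ell_l(r)<k$, the definition of the level gives
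\begin{equation}\label{small}
|e_l(r^-)|\le m_lw(r).
\end{equation}
If $\ell_l(r)=k$, then sensor $l$ is silent at a point of $\sigma_l$. Either the last condition in \eqref{rule} fails, which again gives \eqref{small}, or $\tau_l<\Delta$. Call the latter case \emph{exceptional}. At level $k$ the sensor transmits only on $\sigma_l$, whose points are at least $\Delta$ apart. Hence only the first point of $\sigma_l$ met at level $k$ can be exceptional. There are thus at most $q$ exceptional deviations.

The deviations of sensor $l$ lie in $\sigma_l$ or among its transmission times. In each of these two sets the points are at least $1/j$ apart. So the sum of $\ex^{-\beta(s-r)}$ over its deviations with $r\le s$ is at most $2/(1-\ex^{-\beta/j})\le2(1+j/\beta)$.

\pstep{A bound up to $s^*$} for closed $U$, let $u(s):=|\xi(s)|_U/w(s)$. For $s\le s^*$, Lemma~\ref{l:dev}, \eqref{up} and \eqref{small} give
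\begin{gather*}
u(s)\le D+K\sum_{(l,r)\ \text{exceptional},\ r\le s}u(r^-),\\
D:=K\big(1+2q(1+j/\beta)\big)\ex^{c_1j}|\zeta|_U .
\end{gather*}
Induction over the exceptional deviations, in order of time, yields $u\le(1+K)^qD$. Therefore
\begin{equation}\label{run}
|\xi(s)|_U\le\ex^{c_2j}w(s)|\zeta|_U,\qquad0\le s\le s^*.
\end{equation}

\pstep{No level exceeds $k$} take $U=U_i$ and use \eqref{low}. If $2c_1\ex^{c_2j}\le\ex^{j^2}$, which holds for large $j$, then
\[
|e_i(s)|\le\tfrac12m_iw_k(s),\qquad0\le s\le s^* .
\]
Suppose $s^*<j^4$. Then $|e_i|\le m_iw_k$ persists beyond $s^*$, by right-continuity if $m_i>0$, and because $e_i$ stays zero if $m_i=0$. As this holds for every $i$, it contradicts the maximality of $s^*$. Hence $s^*=j^4$.

\pstep{Stability and dwell time} the handshake lasts $q^2j$. So \eqref{up} and \eqref{run} imply \eqref{epoch} for all $j\ge j_0$, with $j_0$ independent of the solution. Again $T_j\ge(j-1)^5/5$, and $|\xi|_o$ grows by at most a constant factor before $T_{j_0}$. Thus (P1) follows as before.

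In epoch $j\ge j_0$, ages at transmissions are at least $j\ge\Delta$ in the handshake and at least $\Delta_k=\Delta$ in the run. In earlier epochs they are at least $1/j_0$. This proves (P2) and (P3). \hfill$\square$

\section{A threshold approach}\label{s:simple}

If the target is $\Dm$, no library is needed.

\noindent\textbf{(T1)} Perform one handshake with spacing $1$. At time $q^2+1$ all sensors send their current samples. From then on, use the time $s:=t-q^2-1$.

\noindent\textbf{(T2)} Sensor $i$ sends its next current sample at the infimum of the times at which
\begin{equation}\label{thr}
|e_i|>m_i\exp\big(-\mu(\tau_i)\,s\big).
\end{equation}

\begin{theorem}\label{th:simple}
If $\gamma>0$, the policy {\rm(T1), (T2)} achieves $\Dm$ on every loop \eqref{plant} satisfying Assumption~\ref{as}.
\end{theorem}

Exponentially decaying thresholds are well known \cite{Seyboth}, but their exponent is normally chosen below the nominal decay rate, which must therefore be known. In \eqref{thr} the exponent grows with the age of the sample, and for $\lambda=0$ no such knowledge is needed.

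\begin{prf}
Fix $\Delta<h<\Dm$, and let $\zeta$ be the state at $t=0$. A sensor with $m_i=0$ has $e_i\equiv0$ and is silent for $s>0$. The other thresholds are positive. So the solution exists up to the first accumulation point $s^*\in(0,\infty]$ of the transmission times.

\pstep{Decay} for $s<s^*$, form a schedule $\sigma$ from the actual transmissions in $(0,s]$ by adding a point to $\sigma_l$ whenever $h$ time units have passed since its previous point, or since $0$. The ages of $\sigma$ never exceed $h$, so (mati) applies. The deviations up to $s$ are the added points. For each sensor they are at least $h$ apart, and the actual age there is at least $h$. Since \eqref{thr} fails there, $|e_l(r^-)|\le m_l\ex^{-\mu(h)r}$. Lemma~\ref{l:dev}, \eqref{up} and a geometric sum give
\begin{equation}\label{sd}
|\xi(s)|_U\le c\,\ex^{-\mu(h)s}|\zeta|_U,\qquad s<s^*.
\end{equation}

\pstep{Dwell time} by \eqref{low} and \eqref{sd}, on flows
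\[
|\dot e_i(s)|\le|F||\xi(s)|_{U_i}\le c\,m_i\ex^{-\mu(h)s}.
\]
Suppose sensor $i$ transmits at $s$ with age $\tau\le h$. Then $m_i>0$, and integration over $[s-\tau,s]$ gives
\[
m_i\ex^{-\mu(\tau)s}\le|e_i(s^-)|\le c_3\tau\,m_i\ex^{-\mu(h)s}.
\]
Hence $\ex^{\gamma(h-\tau)s}\le c_3\tau$, which implies
\[
\tau\ge\frac1{c_3},\qquad\tau\ge h-\frac{\ln(c_3h)}{\gamma s}.
\]
The first bound gives $s^*=\infty$ and (P2), since ages in (T1) are at least $1$. The second gives (P3). Finally, \eqref{sd} and Lemma~\ref{l:hidden} give (P1).
\end{prf}

\section{Robustness and its limits}\label{s:rob}

The theorems above concern noise-free loops. The policies of Sections~\ref{s:shared} and \ref{s:local} retry lazy candidates in every epoch, and we claim no bound for them under persistent disturbances. Also, the timers of \cite{Forni} enforce a dwell time under any noise. No model-free policy that sends current samples can do so.

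\begin{proposition}\label{p:no}
Let $q=1$. Suppose that a deterministic causal policy reads only $y$ and $\nu$, sends current samples, and gives global exponential stability whenever $A+BC$ is Hurwitz. Apply it to $\dot x=-x$, $y=x$, with $\xi(0)=0$. For all $\delta,\varepsilon>0$, some measurement noise bounded by $\varepsilon$ causes two transmissions less than $\delta$ apart.
\end{proposition}
\begin{prf}
Run the policy on $\dot x=-2\nu/\delta$, $y=x$, with $\nu(0)=0$ and $x(0)\ne0$ so small that $|y|\le\varepsilon$ at all times. It must transmit at least once. From a transmission at $t_k$ to the next one, $x(t_k+\tau)=(1-2\tau/\delta)x(t_k)$. Convergence therefore requires a gap shorter than $\delta$. Use this output as the noise in the given loop. The sensor sees the same data and transmits at the same times.
\end{prf}

If one admissible dwell time is known, the threshold rule becomes robust.

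\begin{proposition}
Let $\gamma>0$ and $0<\delta_0<\Dm$, and add the condition $\tau_i\ge\delta_0$ to \eqref{thr}. Then Theorem~\ref{th:simple} remains true. If continuous disturbances bounded by $\varepsilon$ are added to $\dot x$ and to the measured outputs, then all transmissions have age at least $\min\{1,\delta_0\}$, and
\[
|\xi(t)|\le c\,\ex^{-\mu(\delta_0)t}|\xi(0)|+c\,\varepsilon,
\]
with $c$ independent of $\varepsilon$ and of the disturbances.
\end{proposition}
\begin{prf}
The previous proof applies with $h>\max\{\Delta,\delta_0\}$. With disturbances, the bound on the ages holds by construction. During (T1), the state and the numbers $m_l$ are at most $c(|\xi(0)|+\varepsilon)$. Now use the expansion in the proof of Lemma~\ref{l:dev}, with the Euclidean norm and the same $\sigma$. There are three new terms. The bound at each added point increases by $\varepsilon$. Each actual transmission leaves an error of at most $\varepsilon$, and those of one sensor are at least $\delta_0$ apart. The flow has an input of size at most $c\varepsilon$. By \eqref{decay}, each of the three contributes at most $c\varepsilon$.
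\end{prf}

\section{Examples}\label{s:ex}

We take $\lambda=0$ in both examples.

\subsection{An integrator with unknown gain}

Let $\dot x=-g\nu$, $y=x$, with $g>0$. An interval $\tau$ between transmissions multiplies $x$ by $1-g\tau$, so $\Dopt\le2/g$. For each $h<2/g$ there is $a>0$ with $|1-g\tau|\le\ex^{-a\tau}$ on $[0,h]$. Hence $\Dm\to2/g$ as $\gamma\to0$. For small $\gamma$, the rule \eqref{thr} thus approaches the optimal dwell time without knowing $g$.

\subsection{Beyond the MATI}

Let $\dot x_1=x_2$, $\dot x_2=-x_1-\nu/2$, $y=x_2$. An interval $\tau$ between transmissions multiplies $x$ by a matrix with determinant $1-\frac12\sin\tau$ and trace $2\cos\tau-\frac12\sin\tau$. For $\tau=\pi$ it has the eigenvalue $-1$, so $\Dm\le\pi$.

For $\tau=\pi/2+2\pi N$, with $N\ge0$ an integer, both eigenvalues have modulus $2^{-1/2}$. Periodic sampling then satisfies (tt) whenever $2\gamma\tau^2<\ln2$. Therefore
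\[
\Dtt\ge\sqrt{\ln2/(2\gamma)}-2\pi .
\]
For $\gamma=10^{-4}$ one can take $N=9$. The policies of Theorems~\ref{th:shared} and \ref{th:local} then eventually keep all transmissions more than $58$ time units apart, whereas no MATI bound exceeds $\pi$.

\section{Conclusions}

For noise-free linear loops, transmission-lazy sensors need no model to preserve global exponential stability with a uniform dwell time. With shared outputs they approach, after a transient, the best dwell time that any policy sending current samples can guarantee under the given decay requirement. With local outputs, a common clock and occasional stored samples, they approach the best time-triggered dwell time. We have not determined whether local sensors can also achieve $\Dopt$, nor how small the transients can be made.

\begin{thebibliography}{99}
\bibitem{Borgers} D.P. Borgers, V.S. Dolk, W.P.M.H. Heemels. Riccati-based design of event-triggered controllers for linear systems with delays. \emph{IEEE Trans. Automat. Control}, 63, 2018.
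\bibitem{Carnevale} D. Carnevale, A.R. Teel, D. Ne\v{s}i\'c. A Lyapunov proof of an improved maximum allowable transfer interval for networked control systems. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{Chen} H. Chen, C. De Persis, A. Bisoffi, P. Tesi. Event-triggered control of nonlinear systems from data. arXiv:2512.01938, 2025.
\bibitem{DePersis} C. De Persis, R. Postoyan, P. Tesi. Event-triggered control from data. arXiv:2208.11634, 2022.
\bibitem{Dolk} V.S. Dolk, D.P. Borgers, W.P.M.H. Heemels. Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{Forni} F. Forni, S. Galeani, D. Ne\v{s}i\'c, L. Zaccarian. Event-triggered transmission for linear control over communication channels. \emph{Automatica}, 50, 2014. arXiv:1310.0932.
\bibitem{Fu} M. Fu, B.R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control}, 31, 1986.
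\bibitem{Gleizer} G. de A. Gleizer, K. Madnani, M. Mazo Jr. Self-triggered control for near-maximal average inter-sample time. arXiv:2105.03110, 2021.
\bibitem{IKL} A. Ilchmann, Z. Ke, H. Logemann. Indirect sampled-data control with sampling period adaptation. \emph{Int. J. Control}, 84(2):424--431, 2011.
\bibitem{Kobayashi} H. Kobayashi, H. Hanafusa, T. Yoshikawa. Controllability under decentralized information structure. \emph{IEEE Trans. Automat. Control}, 23, 1978.
\bibitem{Martensson} B. M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6, 1985.
\bibitem{Schaa} J. Schaa, T. Berger. Event-triggered funnel control for output reference tracking of unknown nonlinear systems. arXiv:2610.22153, 2026.
\bibitem{Seyboth} G.S. Seyboth, D.V. Dimarogonas, K.H. Johansson. Event-based broadcasting for multi-agent average consensus. \emph{Automatica}, 49, 2013.
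\bibitem{Sun} Z. Sun, S.S. Ge. \emph{Switched Linear Systems: Control and Design}. Springer, 2005.
\bibitem{Tabuada} P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automat. Control}, 52, 2007.
\bibitem{Tallapragada} P. Tallapragada, N. Chopra. Decentralized event-triggering for control of nonlinear systems. \emph{IEEE Trans. Automat. Control}, 59, 2014. arXiv:1302.4019.
\end{thebibliography}
\end{document}
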